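\documentclass[peerreview,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\uB}{\mathbf{u}}
\newcommand{\PB}{\boldsymbol{\Phi}}
\newcommand{\Cp}{C_{\mathrm{prod}}}
\newcommand{\Ce}{C^{\mathrm{enc}}_k}
\newcommand{\Cd}{C^{\mathrm{dec}}_k}
\newcommand{\fmax}{\varphi_{\max}}
\newcommand{\fmid}{\varphi_{\mathrm{mid}}}
\newcommand{\dyad}[2]{|#1\rangle\langle#2|}

\title{Pauli Queue-channels: A Sharp $3/2$ Entanglement Gain That Can Require Arbitrarily Large Entangled Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

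\begin{abstract}
In a quantum queue-channel, the noise on each qubit is set by its waiting time in a buffer. We study classical communication over unital qubit queue-channels when the receiver knows the waiting times and the sender does not. Product encoding and decoding are known to be optimal if one input state is best at all waiting times. We show that, in general, no fixed size of entangled block suffices at either end. For every $k$ we construct a stable D/G/1 queue with engineered Pauli noise whose capacity is arbitrarily close to $3/4$ bit per qubit, while its product rate is arbitrarily close to $2/3$. The gain over the product rate is arbitrarily small if the encoder entangles at most $k$ qubits at a time. The same holds for any encoder if the decoder adaptively measures disjoint groups of at most $k$ qubits. Reed--Muller stabilizer states come arbitrarily close to the capacity. Using two recent entropy inequalities, we also bound the possible gain. The capacity is at most $3/2$ times the product rate for every Pauli queue-channel, and this constant is sharp. For all unital qubit queue-channels the factor is below $2.09$. If some pair of Pauli axes keeps its order of noisiness at all waiting times, a Pauli queue-channel has no gain at all, which yields a single-letter capacity formula.
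\end{abstract}

\section{Introduction}
\label{sec:intro}

Qubits held in a network buffer decohere while they wait. Successive waiting times are correlated, so the resulting noise has memory even when each qubit interacts with its own environment. The queue-channel model~\cite{CJM,MJC} describes this situation.

Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur~\cite{SCJMT} considered this model for unital qubit noise. Without a buffer, such noise can be handled by classical means: one sends two orthogonal states, measures each output separately, and uses a code for the binary symmetric channel. They asked whether buffering changes this conclusion. They showed that it does not if the sender knows the waiting times, or if a single input state is optimal for all waiting times.

For an uninformed sender and a best input that varies with the waiting time, their work leaves two questions. First, how much rate can be lost by insisting on product encoding and decoding? Second, if rate is lost, can it be recovered by a small quantum processor, for instance one that prepares and measures Bell pairs? We answer the first question exactly for Pauli noise. The answer to the second is negative in general, for entangled blocks of any fixed size and at either end of the link.

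\subsection{Related Work}

King~\cite{King} proved that the Holevo information of unital qubit channels is additive, although additivity fails for general channels~\cite{Hastings}. Recent work extends additivity to amplitude damping~\cite{TZBW}, to all qubit channels (see~\cite{Wu} and its references), and to all channels with a qubit output~\cite{AF} or a qubit input~\cite{ZW}. The last result covers a qubit channel drawn independently at each use from a finite family and revealed to the receiver. The gains found here are therefore due to memory. For memoryless channels it is also known that entangled inputs do not help a receiver restricted to product measurements~\cite{KRprod}.

Entangled inputs are known to help against correlated Pauli noise whose realization is hidden from the receiver~\cite{MP}. Exact results are available for two uses~\cite{MPV,Daems}, and longer strings were studied in~\cite{KM}. Closer to our setting are entropic uncertainty relations~\cite{MU}. Measuring each qubit along an independent random Pauli axis produces at least $2/3$ bit of entropy per qubit~\cite{DFRSS}. If all qubits share one random axis, Bell pairs reduce this to $1/2$~\cite{BW}. Our construction keeps the value $1/2$ while making any $k$ of the axes nearly independent. It combines universal hashing~\cite{CW}, quantum Reed--Muller codes~\cite{Steane}, and a dimension count for low-degree polynomials in the style of Smolensky~\cite{Smolensky}. Our decoder converse builds on the principle that entanglement reduces locally accessible information~\cite{BHSS}.

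\subsection{Our Contributions}

Let $C$ be the capacity when only the receiver knows the waiting times, and let $\Cp$ be the best rate with product encoding and decoding.

We prove that $C\le\frac32\Cp$ for every Pauli queue-channel (Theorem~\ref{thm:pauli}) and that $C\le2.09\,\Cp$ for every unital qubit queue-channel (Theorem~\ref{thm:unital}). For Pauli noise we also show that $C=\Cp$ as soon as one pair of axes keeps its order (Theorem~\ref{thm:pair}). The Pauli-ordered condition of~\cite{SCJMT} requires this of all three pairs. These results use entropy inequalities from the preprints~\cite{AF,ZW}, which we state in full.

Our main construction (Theorem~\ref{thm:main}) does not depend on those preprints. For each $k$ it gives a Pauli queue-channel with a gain that does not shrink with $k$. Almost all of the gain disappears if the encoder works with groups of at most $k$ qubits. When fewer than half of the qubits are noisy, the same is true of a decoder that measures disjoint groups of at most $k$ qubits. The construction also shows that the constant $3/2$ is sharp. The channel depends on $k$, and its dependence on the waiting time is designed for the purpose; it is not a Markov semigroup.

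Sec.~\ref{sec:prelim} sets up the model. Sec.~\ref{sec:upper} proves the upper bounds, Sec.~\ref{sec:blocks} gives the construction, and Sec.~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Unital Qubit Channels}

We write $H$, $S$ and $h$ for the Shannon, von Neumann and binary entropies, in bits. Let
\begin{equation}
\varphi(x)=1-h\Big(\frac{1+x}{2}\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)\ln2},\qquad |x|\le1 .
\label{eq:phi}
\end{equation}
The coefficients are positive and sum to one. Hence $\varphi(x)\le x^2$, and $y\mapsto\varphi(\sqrt y)$ is increasing, convex and superadditive.

A unital qubit channel acts on Bloch vectors by a real matrix $\Lambda$, with singular values $s_1\ge s_2\ge s_3$. Put $\fmax=\varphi(s_1)$ and $\fmid=\varphi(s_2)$. The channel is a \emph{Pauli channel} if $\Lambda=\mathrm{diag}(\nu_1,\nu_2,\nu_3)$. Every unital qubit channel is a Pauli channel preceded and followed by unitaries~\cite{KRmin}. A \emph{top axis} is an input direction that the first unitary takes to a coordinate axis $a$ with $|\nu_a|=s_1$. Complete dephasing along axis $a$ is denoted by $\Delta_a(\rho)=(\rho+\sigma_a\rho\sigma_a)/2$.

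\subsection{Queue-channels and Their Capacities}

We use the model of~\cite{SCJMT}. The inter-arrival times $A_i$ and service times $S_i$ are independent i.i.d.\ sequences with $\EX S_i<\EX A_i=1/\lambda$. The waiting times satisfy
\[
W_1=S_1,\qquad W_{i+1}=(W_i-A_i)^++S_{i+1}.
\]
From an almost surely finite index onward they coincide with a stationary ergodic sequence~\cite{Loynes}, whose marginal law is denoted by $\pi$. Given a measurable family $\{\Phi_w\}$ of unital qubit channels, $N$ qubits undergo $\Phi_{W_1}\otimes\dots\otimes\Phi_{W_N}$. We speak of a \emph{Pauli queue-channel} if every $\Phi_w$ is a Pauli channel in the same basis.

Throughout, the receiver knows $W_1,\dots,W_N$, the codewords do not depend on them, and there is no feedback. The capacity $C$, in bits per unit time, is $\lambda$ times the supremum of the rates per qubit achievable with vanishing average error.

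\begin{definition}
A state is \emph{$k$-producible} if it is a mixture of states, each of which is a product over some partition of the qubits into groups of size at most $k$. The groups need not be consecutive. We write $\Ce$ for the capacity with $k$-producible codewords and an arbitrary joint decoder.
\end{definition}

\begin{definition}
A \emph{$k$-local decoder} works in rounds. In each round it chooses at most $k$ of the remaining output qubits, applies a POVM to them, and discards them. Both choices may depend on all waiting times and all earlier outcomes. We write $\Cd$ for the capacity with arbitrary codewords and a $k$-local decoder.
\end{definition}

Sending the states with Bloch vectors $\pm\xB$ and measuring along $\Lambda_{W_i}\xB$ induces a binary symmetric queue-channel. By~\cite{MJC}, product encoding and decoding therefore achieve
\begin{equation}
\Cp=\lambda\max_{|\xB|=1}\EX_\pi\,\varphi(|\Lambda_W\xB|).
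\label{eq:prod}
\end{equation}
For a Pauli queue-channel put $R_a=\EX_\pi\varphi(\nu_a(W))$. Convexity of $\varphi(\sqrt{\cdot}\,)$ gives $\Cp=\lambda\max_aR_a$.

\subsection{Entropy Bounds}

For a product channel $\PB=\Phi_1\otimes\dots\otimes\Phi_N$ define
\[
J(\PB,\rho)=N-S(\PB(\rho)).
\]
The Holevo bound and Fano's inequality, conditioned on the waiting times, give the following converse. If $\EX J(\PB,\rho)\le\gamma N+o(N)$ uniformly over the allowed codewords $\rho$, then no rate above $\lambda\gamma$ is achievable. In particular, product codewords cannot exceed~\eqref{eq:prod}.

Changing one factor of $\PB$ changes $J$ by at most $2$. In a converse we may therefore replace the waiting times by their stationary version, and we do so in Sec.~\ref{sec:upper}.

A \emph{pattern} $b$ assigns an axis $b_i\in\{1,2,3\}$ to each qubit in some set, whose size is $|b|$. Let $Y_b$ be the outcomes of measuring the $\sigma_{b_i}$ on $\rho$, and put $J_\rho(b)=|b|-H(Y_b)$. We use three facts.
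\begin{enumerate}[(F1)]
\item Both $J(\PB,\rho)$ and $J_\rho(b)$ are convex in $\rho$. Adding one qubit to $b$ raises $J_\rho(b)$ by at most one.
\item If $\Phi_i=\Delta_{b_i}$ on the support of $b$, then $J(\PB,\rho)\le J_\rho(b)+N-|b|$. Indeed, the output is a classical--quantum state with classical part $Y_b$.
\item If $b$ and $b'$ have the same support and differ at each of its qubits, then $J_\rho(b)+J_\rho(b')\le|b|$~\cite{MU}.
\end{enumerate}

\section{The Entanglement Gain of Unital Qubit Queue-channels}
\label{sec:upper}

\subsection{Capacity Bounds}

\begin{theorem}
\label{thm:pauli}
For a Pauli queue-channel, label the axes so that $R_1\ge R_2\ge R_3$. Then
\[
\Cp=\lambda R_1\le C\le\lambda\big(R_1+\tfrac12R_2\big)\le\tfrac32\,\Cp .
\]
\end{theorem}

\begin{theorem}
\label{thm:unital}
Let $\alpha=1-1/(2\ln2)$. Every unital qubit queue-channel satisfies
\[
C\le\frac{\Cp}{\alpha(2-\alpha)}\le2.09\,\Cp .
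\]
\end{theorem}

\begin{theorem}
\label{thm:pair}
Suppose that a Pauli queue-channel has two distinct axes $a,a'$ with $|\nu_a(w)|\ge|\nu_{a'}(w)|$ for $\pi$-almost every $w$. Then
\[
C=\Cp=\lambda\max\{R_1,R_2,R_3\}.
\]
\end{theorem}

In Theorem~\ref{thm:pair} the best axis may change with $w$. The capacity can then be strictly below the averaged Holevo bound $\lambda\EX_\pi\fmax$ of~\cite{MJC,SCJMT}.

The proofs remove qubits one at a time by a fictitious measurement. Fix a unit vector $\uB$ and a Bloch vector $\xB$. We call $c$ a \emph{cost} for $(\Phi,\uB,\xB)$ if
\begin{equation}
J(\Phi\otimes\PB',\rho)\le c+\sum_{\pm}p_\pm\,J(\PB',\rho_\pm)
\label{eq:cost}
\end{equation}
for every product channel $\PB'$ and every state $\rho$ whose first qubit has Bloch vector $\xB$. Here $p_\pm$ are the outcome probabilities when that input qubit is measured along $\uB$, and $\rho_\pm$ are the resulting states of the other input qubits.

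\begin{lemma}
\label{lem:cost}
Let $z=\uB\cdot\xB$. Each of the following is a cost for $(\Phi,\uB,\xB)$.
\begin{enumerate}[(a)]
\item $z^2\varphi(\nu_a)+(1-z^2)\max_{a'\ne a}\varphi(\nu_{a'})$, if $\Phi$ is Pauli and $\uB$ is the coordinate axis $a$.
\item $z^2\fmax+(1-z^2)\fmid$, if $\Phi$ is unital and $\uB$ is a top axis.
\item $|\xB|^2\varphi(|\Lambda\hat\xB|)+(1-|\xB|^2)\fmax$, if $\Phi$ is unital and $\uB$ is arbitrary. Here $\xB=|\xB|\hat\xB$ with $|\hat\xB|=1$.
\end{enumerate}
\end{lemma}

The next lemma turns these one-qubit bounds into a bound that holds for arbitrary memory.

\begin{lemma}
\label{lem:threshold}
Let $\mathcal U$ be a set of unit vectors containing a top axis of every $\Phi_w$. Let $P\le Q$, $0\le q\le1$ and $\gamma=qP+(1-q)Q$. Assume the following.
\begin{enumerate}[(i)]
\item For each $\uB\in\mathcal U$ and each $\xB$ there are costs $c(w)$ for $(\Phi_w,\uB,\xB)$ with $\EX_\pi c(W)\le z^2P+(1-z^2)Q$, where $z=\uB\cdot\xB$.
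\item $\EX_\pi[q\,\fmax+(1-q)\fmid]\le\gamma$.
\end{enumerate}
If $W_1,\dots,W_N$ have any joint law with marginals $\pi$, then $\EX J(\bigotimes_i\Phi_{W_i},\rho)\le\gamma N$ for every state $\rho$.
\end{lemma}

We first deduce the theorems and then prove the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
Apply Lemma~\ref{lem:threshold} with $\mathcal U$ the coordinate axes, $P=R_1$, $Q=R_1+R_2$ and $q=1/2$. Condition (i) follows from Lemma~\ref{lem:cost}(a), on bounding the maximum by a sum. Condition (ii) holds because
\[
\tfrac12\EX_\pi[\fmax+\fmid]\le\tfrac12(R_1+R_2+R_3)\le R_1+\tfrac12R_2=\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unital}]
Let $P=\Cp/\lambda$. A coordinate $x$ of a uniformly random unit vector is uniform on $[-1,1]$, so $\EX x^{2j}=1/(2j+1)$ and $\EX\varphi(x)=\alpha$. For $0\le s\le1$, both $s^{2j}$ and $1/(2j+1)$ are non-increasing in $j$. Chebyshev's sum inequality, with the coefficients of~\eqref{eq:phi} as weights, gives $\EX\varphi(sx)\ge\alpha\varphi(s)$.

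By superadditivity of $\varphi(\sqrt{\cdot}\,)$, the spherical average of $\varphi(|\Lambda\xB|)$ is thus at least $\alpha(\fmax+\fmid)$. Hence
\begin{equation}
\EX_\pi[\fmax+\fmid]\le P/\alpha .
\label{eq:haar}
\end{equation}
Take $\mathcal U$ to be the whole sphere, $Q=P/\alpha$ and $q=1/(2-\alpha)$. Then $\gamma=qP/\alpha$. By Lemma~\ref{lem:cost}(c) and~\eqref{eq:haar}, the expected cost is at most $|\xB|^2P+(1-|\xB|^2)Q$. This gives (i), since $z^2\le|\xB|^2$ and $P\le Q$. Condition (ii) follows from~\eqref{eq:haar} and $q\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Relabel so that $|\nu_1|\ge|\nu_2|$ almost surely. Measure the input qubits in turn along axis $3$. Let $z_i$ be the conditional mean of the $i$th outcome given the earlier ones, and let $t_i=\EX z_i^2$. The $t_i$ depend only on $\rho$. Repeated use of Lemma~\ref{lem:cost}(a) gives
\[
J(\PB,\rho)\le\sum_i\big[t_i\,\varphi(\nu_3(W_i))+(1-t_i)\varphi(\nu_1(W_i))\big].
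\]
The expectation of the right side is at most $N\max\{R_1,R_3\}$.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
We use induction on $N$, starting from $N=0$. Fix $\rho$. Consider a nonempty list of distinct qubits $i_1,\dots,i_s$ with axes $\uB_1,\dots,\uB_s\in\mathcal U$, measured in this order. Let $z_j$ be the conditional mean of the $j$th outcome given the earlier ones, and let $t_j=\EX z_j^2$. These numbers depend only on $\rho$ and the list.

\emph{Case 1: some list has $\sum_{j\le s}t_j\ge qs$.} Remove the qubits of this list using~\eqref{eq:cost}, with the same list for every realization of the waiting times. The conditional input states do not depend on the waiting times. So (i) applies to each removed qubit, and the induction hypothesis applies to the remaining ones. Since $P\le Q$,
\[
\EX J\le\sum_{j\le s}\big[t_jP+(1-t_j)Q\big]+\gamma(N-s)\le\gamma N .
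\]

\emph{Case 2: every list has $\sum_{j\le s}t_j<qs$.} Fix a realization of the waiting times. List all qubits in non-increasing order of the gap $\fmax-\fmid$ of their channels, each with a top axis from $\mathcal U$. Let $c_1\ge\dots\ge c_N\ge0$ be these gaps. Lemma~\ref{lem:cost}(b) gives
\[
J\le\sum_i\fmid(W_i)+\sum_jc_jt_j .
\]
Every initial part of the list is itself a list, so all partial sums of $t_j-q$ are negative. Summation by parts yields $\sum_jc_jt_j\le q\sum_jc_j$. Therefore
\[
J\le\sum_i\big[q\,\fmax(W_i)+(1-q)\fmid(W_i)\big]
\]
for every realization, and (ii) completes the induction.
\end{proof}

For Lemma~\ref{lem:cost} we need two known inequalities.

\noindent{\bf Two-row compression} (Adesso and Fang~\cite[Theorem~2]{AF}). Let $Y=(Y_{ij})$ have two block rows and any number of block columns, with $\Tr YY^\dagger=1$. Put $p_{ij}=\Tr Y_{ij}Y_{ij}^\dagger$ and $\widehat Y=(\sqrt{p_{ij}})$. Then
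\begin{equation}
S(YY^\dagger)\ge S(\widehat Y\widehat Y^{\mathsf T})+\sum_{p_{ij}>0}p_{ij}\,S(Y_{ij}Y_{ij}^\dagger/p_{ij}).
\label{eq:AF}
\end{equation}

\noindent{\bf Qubit-input inequality} (Zhen and Wang~\cite[Eq.~(16) and its channel form, Sec.~5]{ZW}). Let $\Phi$ act on a qubit $A$, and let $\tau_{AB}$ be a finite-dimensional state. Suppose that measuring $A$ in an orthonormal basis leaves $B$ in the state $\tau_i$ with probability $p_i$. Then
\begin{equation}
S\big((\Phi\otimes\mathrm{id})(\tau_{AB})\big)\ge\min\sum_j\mu_jS(\Phi(\psi_j))+\sum_{i=0}^1p_iS(\tau_i),
\label{eq:ZW}
\end{equation}
where the minimum is over pure-state decompositions $\tau_A=\sum_j\mu_j\psi_j$.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $\tau_{AB}=(\mathrm{id}\otimes\PB')(\rho)$, so that the $\tau_i$ are the states $\PB'(\rho_\pm)$.

(a) Take $a=3$. Put $p=(1-\nu_3)/2$ and $e_\pm=(\nu_1\pm\nu_2)/2$. Complete positivity gives $|e_+|\le1-p$ and $|e_-|\le p$. The channel has the six Kraus operators
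\begin{gather*}
\sqrt{|e_+|}\,\big(\dyad00+\operatorname{sgn}(e_+)\dyad11\big),\qquad
\sqrt{|e_-|}\,\big(\dyad01+\operatorname{sgn}(e_-)\dyad10\big),\\
\sqrt{1-p-|e_+|}\;\dyad ii,\qquad \sqrt{p-|e_-|}\;\dyad{i}{1-i}\qquad(i=0,1).
\end{gather*}
Write $\tau_{AB}=GG^\dagger$, where $G$ has block rows $G_0,G_1$. Let the block columns of $Y$ be the six Kraus operators applied to $G$. Then $YY^\dagger$ is the output state.

Every block of $Y$ is a multiple of $G_0$ or $G_1$, and the multiples of $G_i$ have total weight $p_i$. The last sum in~\eqref{eq:AF} therefore equals $\sum_ip_iS(\tau_i)$. The matrix $\widehat Y\widehat Y^{\mathsf T}$ has diagonal entries $(1\pm\nu_3z)/2$ and off-diagonal entry $\nu_\perp\sqrt{1-z^2}/2$, where
\[
\nu_\perp=|e_+|+|e_-|=\max\{|\nu_1|,|\nu_2|\}.
\]
So $\varphi\big(\sqrt{z^2\nu_3^2+(1-z^2)\nu_\perp^2}\big)$ is a cost. Convexity of $\varphi(\sqrt{\cdot}\,)$ gives (a).

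(b) This is (a) after a change of input and output bases.

(c) In coordinates along the right singular vectors of $\Lambda$, define
\[
\kappa(\xB)=\Big(1-s_1^2+\sum_a(s_1^2-s_a^2)x_a^2\Big)^{1/2}.
\]
This function is convex on the Bloch ball. A pure input $\xB$ has output entropy $1-\varphi(\sqrt{1-\kappa(\xB)^2})$, which is an increasing convex function of $\kappa$~\cite{Wootters}. By Jensen's inequality, the minimum in~\eqref{eq:ZW} is at least
\[
1-\varphi\big(\sqrt{1-\kappa(\xB)^2}\big)=1-\varphi\Big(\sqrt{|\xB|^2|\Lambda\hat\xB|^2+(1-|\xB|^2)s_1^2}\Big).
\]
Convexity of $\varphi(\sqrt{\cdot}\,)$ gives (c).
\end{proof}

\section{Queue-channels That Require Large Entangled Blocks}
\label{sec:blocks}

In the following theorem, $\beta$ is approximately the fraction of dephased qubits.

\begin{theorem}
\label{thm:main}
Let $k\ge1$, $0<\beta<1$ and $\epsilon>0$. There is a stable D/G/1 queue with $\lambda=1$ and finitely many service times, and a piecewise constant family $\Phi_w\in\{\mathrm{id},\Delta_1,\Delta_2,\Delta_3\}$, for which
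\begin{enumerate}[(i)]
\item $|C-(1-\beta/2)|\le\epsilon$;
\item $1-2\beta/3-\epsilon\le\Cp\le\Ce\le1-2\beta/3+\epsilon$;
\item if $\beta<1/2$, then also $\Cp\le\Cd\le1-2\beta/3+\epsilon$.
\end{enumerate}
\end{theorem}

Taking $\beta$ just below $1/2$ gives the rates $3/4$ and $2/3$ quoted in the abstract. Taking $\beta$ close to $1$ and using Theorem~\ref{thm:pauli} gives the following.

\begin{corollary}
\label{cor:sharp}
For every $k\ge1$, the supremum of $C/\Ce$ over Pauli queue-channels of positive capacity is exactly $3/2$.
\end{corollary}

The idea is to let a rare long service time store a random seed in the fractional part of the waiting time. While the backlog drains, the integer part counts down. The dephasing axis is a seeded hash of this counter. Any $k$ axes are then nearly independent. Over a long block, however, the axes nearly form a polynomial of low degree, and a Reed--Muller state can exploit this without knowing the polynomial.

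\subsection{The Queue and the Noise}

{\bf Parameters:} Put $\zeta=\min\{\epsilon,1\}/4$. Choose an integer $r$ with $k2^{-r}\le\zeta$. Then choose an odd $m$ so large that, with $t=\lceil2\log_2m\rceil$,
\begin{equation}
\frac{rt}{\sqrt m}+\frac1m\le\zeta .
\label{eq:m}
\end{equation}
Let $n=2^m$. Set $\Theta=\{0,1\}$ if $\beta<1/2$, and $\Theta=\{1\}$ otherwise, so that $\beta|\Theta|<1$. Choose an integer $L\ge n/\zeta$ so large that $\delta=\beta|\Theta|/L$ satisfies $\delta(L+1)<1$.

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ Bernoulli$(\delta)$ variables. We call $i$ an \emph{outage} if $\xi_i=1$. Define two auxiliary queues by $M_0=M_0^+=0$ and
\[
M_i=(M_{i-1}-1)^++L\xi_i,\qquad M^+_i=(M^+_{i-1}-1)^++(L+1)\xi_i .
\]
Let $a_i$ be the least $a\ge0$ with $M^+_{i-a}=0$. If $a_i=a\ge1$, then the last $a$ indices contain at least $a/(L+1)$ outages. Since $\delta<1/(L+1)$, Hoeffding's inequality shows that the probability of this decays exponentially in $a$, uniformly in $i$. Choose an integer $K\ge1$ such that
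\begin{equation}
\Pr(a_i>K)\le\zeta/n\quad\text{for all }i .
\label{eq:good}
\end{equation}
Call $i$ \emph{good} if $a_i\le K$. Goodness depends only on $\xi$.

Choose $\ell$ with $2^\ell>KL$. We regard an integer as the vector in $\F^\ell$ of its last $\ell$ binary digits. A \emph{seed} is a triple $(\theta,g,\Gamma)$, where $\theta\in\Theta$, the map $g:\F^\ell\to\F^r$ is linear, and $\Gamma:\F^r\to\{1,2,3\}$ is arbitrary. Number the seeds $0,\dots,V-1$, and put $\eta=1/(KV)$.

{\bf The queue:} Let $u_i$ be i.i.d.\ uniform on $\{0,\dots,V-1\}$ and independent of $\xi$. Take
\[
A_i=1,\qquad S_i=\xi_i(L+\eta u_i).
\]
The queue is stable because $\EX S_i\le\delta(L+1)<1$. Zero service times are only a convenience: adding one constant to all $A_i$ and $S_i$ shifts every $W_i$ by that constant.

{\bf The noise:} Given $w$, let $(\theta,g,\Gamma)$ be the seed numbered $\lfloor w/\eta\rfloor\bmod V$. Define
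\[
\Phi_w=\begin{cases}\Delta_{\Gamma(g(\lfloor w\rfloor))}&\text{if }w\ge1\text{ and }\theta=1,\\ \mathrm{id}&\text{otherwise.}\end{cases}
\]

To describe the resulting process, let $U_0=0$ and $U_i=U_{i-1}\mathbf 1\{M_{i-1}\ge1\}+\xi_iu_i$. Attach to each outage $j$ the seed $(\theta_j,g_j,\Gamma_j)$ numbered $U_j\bmod V$. Write $o(i)$ for the last outage at or before $i$. For a code of length $N$, define the set $T$ and the pattern $b$ on $T$ by
\[
T=\{i\le N:\ i\text{ is good},\ M_i\ge1,\ \theta_{o(i)}=1\},\qquad b_i=\Gamma_{o(i)}\big(g_{o(i)}(M_i)\big).
\]

\begin{lemma}
\label{lem:queue}
The construction has the following properties.
\begin{enumerate}[(a)]
\item Given $\xi$, the seeds of the outages are i.i.d.\ uniform. Together with $\xi$ they determine the waiting times.
\item If $i\in T$, then $\Phi_{W_i}=\Delta_{b_i}$ and $M_i=M_{o(i)}-(i-o(i))<2^\ell$. Every other good $i\le N$ has $\Phi_{W_i}=\mathrm{id}$.
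\item $(\beta-\zeta)N-o(N)\le\EX|T|\le\beta N+o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At an outage $j$, the number $U_j$ is $u_j$ plus a function of the past. So $U_j\bmod V$ is uniform given $\xi$ and the earlier seeds, and $u_j$ can be recovered from it.

(b) Put $W_0=0$. Monotonicity of the recursion gives $M_j\le W_j\le M_j^+$ for all $j$. Let $i$ be good. All three quantities vanish at index $i-a_i$. At most $K$ outages follow up to index $i$. Hence $M_j\le KL$ and $\eta U_j<1$ for $i-a_i<j\le i$.

On this range $W_j=M_j+\eta U_j$, by induction. Indeed, $(M+\eta U-1)^+$ equals $M-1+\eta U$ if $M\ge1$, and equals $0$ if $M=0$. Thus $\lfloor W_i\rfloor=M_i$. If $M_i\ge1$, then $M$ has fallen by one at each step since $o(i)$ while $U$ has stayed constant. In that case $W_i/\eta=KVM_i+U_i\equiv U_{o(i)}\pmod V$. The claims now follow from the definition of $\Phi_w$.

(c) We have $M_N=L\sum_{i\le N}\xi_i-\#\{i<N:M_i\ge1\}$. Also $\EX M_N\le L\,\EX a_N$ is bounded. The expected number of $i\le N$ with $M_i\ge1$ is therefore $\delta LN+O(1)$. Given $\xi$, each of them has $\theta_{o(i)}=1$ with probability $1/|\Theta|$. Now use $\delta L=\beta|\Theta|$ and~\eqref{eq:good}.
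\end{proof}

\subsection{Reed--Muller Encoding and Decoding}

{\bf Encoding:} Cut the qubits into consecutive blocks of length $n$. Label the qubits of a block $y=n-1,\dots,0$ in order of transmission, and identify $y$ with its digits in $\F^m$. Let $\mathcal R$ be the space of functions $\F^m\to\F$ of degree at most $(m-1)/2$. It has dimension $n/2$.

A product of two members of $\mathcal R$ has degree below $m$, so its values sum to zero. Hence the operators
\[
X(f)Z(f')=\bigotimes_y\sigma_1^{f(y)}\sigma_3^{f'(y)},\qquad (f,f')\in\mathcal R^2,
\]
form a stabilizer group with $n$ independent generators. Its joint eigenvectors are labelled by the linear functionals $x$ on $\mathcal R^2$, the eigenvalues being $(-1)^{x(f,f')}$. The sender transmits one such eigenvector in each block.

{\bf Decoding:} Identify the axes $1,2,3$ with $(1,0),(1,1),(0,1)\in\F^2$. Say that $(f,f')$ \emph{survives} in a block if, at every dephased qubit $y$, the pair $(f(y),f'(y))$ is either zero or the dephasing axis. The surviving pairs form a subspace of $\mathcal R^2$, which the receiver can compute from the waiting times. Call its dimension $d$. The corresponding operators are fixed by the adjoint channel. By measuring them, the receiver learns the restriction of $x$ to this subspace without error.

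Call a block \emph{clean} if it contains no outage, all its indices are good, and $M_i\ge1$ holds either throughout it or nowhere in it. By Lemma~\ref{lem:queue}, a clean block is either noiseless, in which case $d=n$, or contained in $T$.

\begin{lemma}
\label{lem:RM}
A clean block contained in $T$ has $d\ge(\frac12-\zeta)n$.
\end{lemma}

\begin{proof}
In such a block the axis at $y$ is $\Gamma(g(s+y))$, for one seed and one integer $s$, where $s+y$ is integer addition. Let $c_j(y)$ be the carry into digit $j$. For $j<m$, digit $j$ of $s+y$ is $s_j+y_j+c_j$ modulo $2$. Each higher digit is a function of the single bit $c_m$, and so is affine in it.

The carry $c_j$ equals $s_p$ for the largest $p<j$ with $y_p=s_p$, and is zero if there is no such $p$. Define $\tilde c_j$ by the same rule, searching only the positions $p\ge j-t$. It depends on at most $t$ digits of $y$, so it has degree at most $t$. It differs from $c_j$ for at most a fraction $2^{-t}$ of the $y$. Outside a set $E$ with $|E|\le m2^{-t}n\le n/m$, the digits of $s+y$ are thus given by polynomials of degree at most $t$.

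The map $g$ is linear, and each of the two coordinates of $\Gamma$ has degree at most $r$. We obtain polynomials $f_1,f_2$ of degree at most $rt$ such that $(f_1(y),f_2(y))$ is the axis at every $y\notin E$.

Let $f$ have degree at most $(m-1)/2-rt$ and vanish on $E$. Then $(f_1f,f_2f)$ lies in $\mathcal R^2$ and survives. The linear map $f\mapsto(f_1f,f_2f)$ is injective on such $f$, because $(f_1,f_2)$ has no zero outside $E$. Using $\binom mj\le2^m/\sqrt m$ and~\eqref{eq:m}, we get
\[
d\ge\sum_{j\le(m-1)/2-rt}\binom mj-|E|\ge n\Big(\frac12-\frac{rt}{\sqrt m}-\frac1m\Big)\ge\Big(\frac12-\zeta\Big)n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For each message, choose the labels of the blocks independently and uniformly. Let $d_{\mathrm{tot}}$ be the sum of $d$ over the blocks. Given the waiting times, a wrong codeword agrees with the receiver's data with probability $2^{-d_{\mathrm{tot}}}$.

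The waiting times form an irreducible positive recurrent Markov chain on a subset of $\eta\mathbb Z$. It is aperiodic because the state $0$ has a loop. So $d_{\mathrm{tot}}/N$ converges almost surely to the constant $\lim\EX d_{\mathrm{tot}}/N$, and every smaller rate is achievable.

A block that is not clean contains an outage, a step of $M$ from $1$ to $0$, or an index that is not good. There are no more such steps than outages. By~\eqref{eq:good}, the expected fraction of blocks that are not clean is at most $2\delta n+\zeta\le3\zeta$. Lemmas~\ref{lem:queue}(c) and~\ref{lem:RM} then give $C\ge1-\beta/2-4\zeta$.

For the converse, compose every $\Gamma_j$ with the cyclic permutation of the axes. This preserves the law of the seeds and the set $T$, and it changes $b_i$ at every $i\in T$. By (F3), $\EX J_\rho(b)\le\EX|T|/2$ for every $\rho$. By (F2), $\EX J(\PB,\rho)\le N-\EX|T|/2$. Hence $C\le1-(\beta-\zeta)/2$.
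\end{proof}

\subsection{Encoders with Small Entangled Blocks}

Write $\EX_{g,\Gamma}$ for the average over all $g_j$ and $\Gamma_j$, with $\xi$ and all $\theta_j$ held fixed. The set $T$ is fixed under this average.

\begin{lemma}
\label{lem:small}
Let $G\subseteq T$ with $|G|\le k$, and let $\rho$ be a state on $G$. If neither depends on the $g_j$ and $\Gamma_j$, then
\[
\EX_{g,\Gamma}\,J_\rho(b|_G)\le\big(\tfrac13+\zeta\big)|G| .
\]
\end{lemma}

\begin{proof}
Give $i\in G$ the label $(o(i),g_{o(i)}(M_i))$. By Lemma~\ref{lem:queue}(b), distinct indices with the same $o(i)$ have distinct $M_i$ in $\F^\ell$. Two given indices therefore share a label with probability at most $2^{-r}$. The expected number of indices with a shared label is at most $k2^{-r}|G|\le\zeta|G|$. By (F1), each of them contributes at most one.

Given the $g_j$, the remaining indices read distinct entries of the tables $\Gamma_j$. Their axes are thus independent and uniform. Measure them one after another. The conditional Bloch vector $\xB$ of the next qubit is independent of its own axis. By the chain rule, that qubit contributes on average at most $\frac13\sum_a\varphi(x_a)\le|\xB|^2/3\le1/3$.
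\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The rate $R_3$ is the stationary probability that $\Phi_W\in\{\mathrm{id},\Delta_3\}$. Each $b_i$ is uniform, so Lemma~\ref{lem:queue} and~\eqref{eq:good} give $\Cp\ge R_3\ge1-2\beta/3-\zeta$.

For the upper bound, convexity lets us assume that the codeword is a product over groups $G$ of size at most $k$. Then $J(\PB,\rho)$ is a sum over the groups. Applying (F2) and Lemma~\ref{lem:small} to each $G\cap T$ gives
\begin{equation}
\EX J(\PB,\rho)\le N-\big(\tfrac23-\zeta\big)\EX|T|\le\big(1-\tfrac23\beta+2\zeta\big)N+o(N).
\label{eq:enc}
\end{equation}
This proves the bound on $\Ce$.
\end{proof}

\subsection{Decoders with Small Joint Measurements}

The codeword is now arbitrary. We show that whatever its entanglement gains on dephased qubits, a $k$-local decoder loses on the other qubits.

Consider an adaptive measurement of disjoint groups $G_1,G_2,\dots$ that together cover all qubits of a state $\rho$. Let $\rho_j$ be the state of $G_j$ conditioned on the earlier outcomes.

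\begin{lemma}
\label{lem:adaptive}
For every fixed pattern $b$,
\[
J_\rho(b)\le\EX\sum_j\big[J_{\rho_j}(b|_{G_j})+S(\rho_j)\big],
\]
where the expectation is over the outcomes of the adaptive measurement.
\end{lemma}

\begin{proof}
Split $b$ into $b^1=b|_{G_1}$ and the remainder $b^2$. Then
\[
J_\rho(b)=J_{\rho_1}(b^1)+J_\rho(b^2)+I(Y_{b^1};Y_{b^2}).
\]
Measuring $b^2$ prepares an ensemble on $G_1$ with average $\rho_1$. By the Holevo bound, the mutual information is at most $S(\rho_1)$. By convexity, $J_\rho(b^2)$ does not decrease on average when we condition on the outcome of the POVM on $G_1$. The claim follows by induction on the number of rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\omega$ denote $\xi$ together with all the seeds. Fix a $k$-local decoder and a codeword $\rho$.

The output qubits in $T$ are diagonal in the bases $b_i$. We may therefore reveal $\omega$ and the outcomes $Y_b$ to the receiver without changing the statistics of the decoder. Given $Y_b$, each of its POVMs reduces to a POVM on at most $k$ qubits outside $T$. The single-qubit channels outside $T$ can be absorbed into these POVMs. Adding trivial measurements if necessary, we obtain a measurement $\mathcal M_\omega$ of the \emph{input}. It first measures the pattern $b$ on $T$. It then adaptively measures disjoint groups $G_j$ of size at most $k$ that cover the complement of $T$.

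Let $P^\omega_\rho$ be the law of all outcomes of $\mathcal M_\omega$, and let $P^\omega_*$ be that law for the input $I/2^N$. Put $\Sigma(\omega)=\EX\sum_jS(\rho_j)$, where the expectation is over the outcomes with $\omega$ fixed. For the input $I/2^N$, unmeasured qubits remain maximally mixed. The chain rule and data processing for relative entropy give
\begin{equation}
D(P^\omega_\rho\|P^\omega_*)\le J_\rho(b)+\EX\sum_j\big(|G_j|-S(\rho_j)\big)=J_\rho(b)+N-|T|-\Sigma(\omega).
\label{eq:loss}
\end{equation}

We bound $J_\rho(b)$ using the decoder's behaviour on a second realization $\omega'$. Keep $\xi$, replace each $\theta_j$ by $1-\theta_j$, and draw all $g_j$ and $\Gamma_j$ afresh. Since $\beta<1/2$, the $\theta_j$ are uniform bits. So $\omega'$ has the same law as $\omega$, and its set $T'$ is disjoint from $T$.

Condition on the first stage of $\mathcal M_{\omega'}$, which acts only on $T'$. By convexity this does not decrease $J_\rho(b)$ on average. Now apply Lemma~\ref{lem:adaptive} to the later stages, with groups $G'_j$ and conditional states $\rho'_j$:
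\[
J_\rho(b)\le\EX\sum_jJ_{\rho'_j}(b|_{G'_j\cap T})+\Sigma(\omega').
\]
The law of these groups and states is determined by $\omega'$ and $\rho$. Given $\omega'$, the maps $g_j$ and $\Gamma_j$ of $\omega$ are still independent and uniform. Lemma~\ref{lem:small} thus applies to every term. The sets $G_j'\cap T$ partition $T$, so
\begin{equation}
\EX J_\rho(b)\le\big(\tfrac13+\zeta\big)\EX|T|+\EX\Sigma(\omega').
\label{eq:gain}
\end{equation}

Since $\EX\Sigma(\omega')=\EX\Sigma(\omega)$, these terms cancel when~\eqref{eq:gain} is inserted into the expectation of~\eqref{eq:loss}. For every codeword we obtain
\[
\EX D(P^\omega_\rho\|P^\omega_*)\le N-\big(\tfrac23-\zeta\big)\EX|T| .
\]
The mutual information between the message and the outcomes, given $\omega$, is at most the average of the left side over the codewords. The right side was bounded in~\eqref{eq:enc}. Fano's inequality gives $\Cd\le1-2\beta/3+2\zeta$.
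\end{proof}

\begin{remark}
All four channels used in Theorem~\ref{thm:main} have Holevo information $1$. A sender who knew the waiting times would achieve rate $1$ with product encoding and decoding~\cite{SCJMT}. The need for entanglement arises because that knowledge is missing.
\end{remark}

\section{Conclusion and Outlook}
\label{sec:concl}

When only the receiver knows the waiting times, buffering can change the resources needed to communicate optimally through unital qubit noise. For every $k$ there is a Pauli queue-channel on which a substantial improvement over product coding is possible, but only if the codewords entangle more than $k$ qubits and the decoder is not $k$-local. On the other hand, product coding always achieves at least two thirds of the capacity for Pauli noise, and at least $47\%$ for unital qubit noise. For Pauli noise it is exactly optimal unless all three pairs of axes change their order.

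Three questions remain. Our channel depends on $k$, and we do not know whether a single queue-channel can have $\Ce<C$ for all $k$. We do not know the best constant in Theorem~\ref{thm:unital}. Finally, it would be useful to know how large the gain can be when the noise is a Markov semigroup and the arrivals are Poisson.

\end{document}
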